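# A short proof of a corrected oracle inequality for quantile aggregation with nonresponse

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xiong, Deng, Zhang and Wang state an oracle inequality for exponentially weighted quantile estimators under inverse probability weighting. We give a short proof of a corrected form, using only Hoeffding's lemma and the Jensen and Cauchy–Schwarz inequalities. It assumes response probabilities bounded below, candidates within a bounded distance of the true quantile, and a finite second moment of the error. The bound holds for every tuning parameter. It has explicit terms for the error in the estimated weights and for the dependence of the candidates on the testing data. The printed inequality follows in large samples when these two errors are negligible against the scale of the surrogate loss, under explicit restrictions on the tuning parameter and the constants. Under its original conditions alone it is false: three counterexamples show that neither error term can be dropped and that the printed constant can fail.

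**Key words and phrases:** Exchangeability, Exponential weights, Inverse probability weighting, Oracle inequality, Quantile regression.

## 1. Introduction

Exponential weighting is a standard way to combine estimators when the correct model is unknown. Yang (2004) studied it for forecasting, and Juditsky, Rigollet and Tsybakov (2008) obtained oracle inequalities from exponential concavity of the loss. The check loss of quantile regression lacks such curvature, and Shan and Yang (2009) supplied it by adding a small quadratic term. Gu and Zou (2019) treated the related problem for expectiles.

Xiong, Deng, Zhang and Wang (preprint; XDZW below) carried this approach over to missing responses in the model

$$Q_\tau(y|\boldsymbol x)=q_\tau(\boldsymbol u)+\boldsymbol\beta_\tau^\top\boldsymbol z. \tag{1.1}$$

Their central result, Theorem 2, compares the risk of the aggregate with that of the best candidate. It is stated under ten conditions, including sub-exponential errors and bounds on conditional densities, and under an implicit restriction on the tuning parameter.

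Our proof uses no curvature. After centering at the true quantile, the correctly weighted check loss is bounded, however heavy the error tails are. The quadratic term and the estimation errors then form a single additive perturbation, and only its mean oscillation matters. The contributions are as follows. (i) We derive a finite-sample oracle inequality from one short lemma, allowing the response mechanism and the screening step to use the whole sample. (ii) We give explicit conditions under which it implies the inequality printed in XDZW. (iii) We show that the printed theorem is false in general, so that some correction is unavoidable.

The ingredients have earlier sources. The first step of the lemma is the classical analysis of exponential weights (Littlestone and Warmuth (1994); Cesa-Bianchi and Lugosi (2006), Theorem 2.2), with the online-to-batch averaging of Cesa-Bianchi, Conconi and Gentile (2004). Exponential weights are applied directly to the check loss by Biau and Patra (2011) and Kim et al. (2026). Amir et al. (2020) account additively for corrupted losses, provided the corruption does not depend on future observations. Here it does, and the second step handles this. That step combines averaging over the unseen part of a random permutation, as in Shamir (2016), with a change of measure of the kind used by Russo and Zou (2016) and Negrea et al. (2019).

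Section 2 describes the estimator and states the results. Section 3 presents the counterexamples, and Section 4 concludes. All proofs are in the Appendix.

## 2. Methodology and main results

Let $(\boldsymbol x_i,y_i,r_i)$, $i=1,\dots,n$, and a new observation $(\boldsymbol x,y,r)$ be independent and identically distributed, where $r_i=1$ if $y_i$ is observed and $r_i=0$ otherwise. Write

$$\pi(\boldsymbol x,y)=\Pr(r=1|\boldsymbol x,y),\qquad W_i=r_i/\pi(\boldsymbol x_i,y_i),\qquad \hat W_i=r_i/\hat\pi(\boldsymbol x_i,y_i),$$

where $\hat\pi$ is any estimator computed from the sample. Put $Q(\boldsymbol x)=Q_\tau(y|\boldsymbol x)$ and $e=y-Q(\boldsymbol x)$. The check loss and its surrogate are

$$\rho_\tau(v)=v\{\tau-I(v\le0)\},\qquad \rho_{\tau,a}(v)=\rho_\tau(v)+a_nv^2,\qquad a_n\ge0.$$

Let $R(f)$ be the mean of $\rho_\tau(y-f(\boldsymbol x))$ over the new observation only. The risk of an estimator $\hat f$ is thus $ER(\hat f)$.

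### 2.1 Exponential aggregation

We recall Algorithm 1 of XDZW. The candidates carry labels $j=(k,m)$ in a nonrandom finite set $\mathcal J$, with nonrandom prior weights $\omega_j>0$ summing to one.

In split $b$, a uniform random permutation, independent of the sample, puts $N$ observations in a training set $\mathcal D$. The other $T=n-N\geq1$ observations form the testing set, and we relabel them $t=1,\dots,T$ in their permuted order. The fitted candidates $\hat Q_{j,b}$ may depend on the whole sample, through screening and the $\hat W_i$, but not on the order of the testing set. Define

$$\hat\ell_t(j)=\hat W_t\,\rho_{\tau,a}\big(y_t-\hat Q_{j,b}(\boldsymbol x_t)\big),\qquad \hat p_t(j)\propto\omega_j\exp\Big\{-\lambda\sum_{s<t}\hat\ell_s(j)\Big\}, \tag{2.2}$$

with $\hat p_t$ normalized to sum to one. The estimator $\hat Q^{\rm mix}$ is the average, over $B$ splits, of $T^{-1}\sum_t\sum_j\hat p_t(j)\hat Q_{j,b}$.

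### 2.2 Oracle inequality

We use three conditions, with positive constants $A_\pi$, $C_1$ and $C_2$.

**(A.1)** $\pi(\boldsymbol x,y)\ge A_\pi$.

**(A.2)** Almost surely, $|\hat Q_{j,b}(\boldsymbol x_i)-Q(\boldsymbol x_i)|\le C_1$ for all $i$, $j$ and $b$.

**(A.3)** $E|e|\le C_2$ and $\|e\|_{L_2}\le2C_2$.

Condition (A.1) is part of (C.2) in XDZW, and (A.2) is their (C.8). Their (C.9) requires $\|e\|_{L_k}\le kC_2$ for all $k\ge1$, of which (A.3) keeps two cases.

Two quantities measure the effect of the preliminary estimation. The first is

$$\delta_n=\Big\{n^{-1}\sum_{i=1}^nE(\hat W_i-W_i)^2\Big\}^{1/2}.$$

For the second, fix a split. Choose any reference functions $G_j$ that depend on the data only through $\mathcal D$ and satisfy $|G_j(\boldsymbol x)-Q(\boldsymbol x)|\le C_1$ almost surely. With $\boldsymbol x_t$ a testing point, set

$$h=\max_j|\hat Q_{j,b}-G_j|,\qquad \gamma_n=\max\big\{\|h(\boldsymbol x)\|_{L_2},\|h(\boldsymbol x_t)\|_{L_2}\big\}.$$

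If the candidates are computed from $\mathcal D$ alone, then $G_j=\hat Q_{j,b}$ gives $\gamma_n=0$. Finally, put

$$\kappa_0=C_1^2+4C_1C_2,\qquad \varepsilon_n=2\{1+2a_n(C_1+2C_2)\}(C_1\delta_n+\gamma_n/A_\pi),$$

and define the penalized oracle risk

$$R_n^*=\min_{j,b}\Big\{ER(\hat Q_{j,b})+\frac{\log(1/\omega_j)}{\lambda T}\Big\}.$$

**Theorem 1.** *Under* (A.1)–(A.3), *for every $\lambda>0$ and $a_n\ge0$,*

$$ER(\hat Q^{\rm mix})\le R_n^*+\Big(\sqrt{a_n\kappa_0+\varepsilon_n}+\frac{C_1}{A_\pi}\sqrt{2\lambda}\Big)^2+2\gamma_n. \tag{2.3}$$

For comparison, let $n^{-\alpha_2}$ be the $L_2$ rate of $\hat\pi$ in condition (C.2) of XDZW. Let $n^{-\alpha_{km}}$ be the rate at which candidate $(k,m)$ approaches a nonrandom limit in their (C.7). Their Theorem 2 asserts that, for $\lambda$ below a threshold,

$$\begin{aligned}ER(\hat Q^{\rm mix})\le{}&\min_{j,b}\Big\{ER(\hat Q_{j,b})+\frac{\log(1/\omega_j)}{\lambda T}+O(n^{-\alpha_2-2\alpha_{km}})\Big\}\\&+a_n(C_1^2+2C_2^2)\{1+O(n^{-\alpha_2})\}.\end{aligned} \tag{2.4}$$

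Their Remark 1 describes the admissible $\lambda$ as being of order $a_n$ or smaller.

**Corollary 1.** *Suppose* (A.1)–(A.3) *hold with constants not depending on $n$, with $C_2>2C_1$, and let $0<a_n\to0$. Put*

$$\kappa=C_1^2+2C_2^2,\qquad c_*=\frac{A_\pi^2(\sqrt\kappa-\sqrt{\kappa_0})^2}{2C_1^2}.$$

(i) *If $\lambda\le c_*a_n$, then*

$$ER(\hat Q^{\rm mix})\le R_n^*+a_n(C_1^2+2C_2^2)+O(\delta_n+\gamma_n).$$

(ii) *If $\limsup\lambda/a_n<c_*$ and $\delta_n+\gamma_n=o(a_n)$, then* (2.4) *holds for all large $n$, even with both of its $O(\cdot)$ terms deleted.*

**Remark 1.** The constant $C_2$ is only an upper bound, and $c_*\to\infty$ as $C_2\to\infty$. Every sequence $\lambda=O(a_n)$ is therefore covered, at the price of a larger $C_2$. The numerical threshold of XDZW is defined only in their supplementary proofs, which we could not consult, so we compare the two ranges only in order of magnitude. Theorem 1 itself has no threshold.

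**Remark 2.** Suppose $\hat\pi$ is truncated below at $A_\pi$, which cannot increase its error. Then $|\hat W_i-W_i|\le A_\pi^{-2}|\hat\pi-\pi|(\boldsymbol x_i,y_i)$. Hence $\delta_n=O(n^{-\alpha_2})$ if the rate in (C.2) holds at the sample points.

For candidates that use the whole sample, suppose $|\mathcal J|$ is bounded and the rates in (C.7) hold at both $\boldsymbol x$ and $\boldsymbol x_t$. Take $G_j$ to be the limit in (C.7), truncated to $[Q-C_1,Q+C_1]$. By (A.2), truncation moves it by $O(n^{-\alpha_{km}})$ in $L_2$. Hence $\gamma_n=O(n^{-\min\alpha_{km}})$.

**Remark 3.** The quadratic term is not needed. With $a_n=0$, uniform prior weights, $|\mathcal J|\ge2$ and $\lambda=(\log|\mathcal J|/T)^{1/2}$, Theorem 1 bounds the excess risk over the best candidate by $O\{(\log|\mathcal J|/T)^{1/2}+\delta_n+\gamma_n\}$.

## 3. Necessity of the corrections

Apart from the range of $\lambda$, Corollary 1(i) differs from (2.4) in the terms $\delta_n$ and $\gamma_n$ and in the restriction on $C_2$. None of the three can simply be removed.

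Take $N=\lfloor n/2\rfloor$, $a_n=n^{-1/4}$ and $\lambda=n^{-1/3}$. Since $\lambda=o(a_n)$, this choice is admissible for large $n$ by Remark 1 of XDZW. Take two candidates with equal prior weights, and let

$$\mathcal E_n=ER(\hat Q^{\rm mix})-ER(\hat Q_{1,1}).$$

When $C_1=4$, $C_2=5$ and $\alpha_2=\alpha_{km}=1/5$, inequality (2.4) asserts that

$$\mathcal E_n\le\{66+o(1)\}\,n^{-1/4}. \tag{3.5}$$

**Proposition 1.** *With these choices, each of the following occurs in an example satisfying conditions* (C.1)–(C.10) *of XDZW for large $n$:*

(i) *$\gamma_n=0$, $\delta_n=O(n^{-1/5})$, and $\mathcal E_n=\{1/400+o(1)\}n^{-1/5}$;*

(ii) *$\delta_n=\gamma_n=0$, and $\mathcal E_n=\{68+o(1)\}n^{-1/4}$;*

(iii) *$\delta_n=O(n^{-1})$, $\gamma_n\le n^{-1/5}$, and $\mathcal E_n\ge\{1/50+o(1)\}n^{-1/5}$.*

*Each case contradicts* (3.5).

Case (i) is the main obstruction. A bias of order $n^{-\alpha_2}$ in $\hat\pi$ can reverse the ranking of two misspecified candidates whose risks differ by that order. No enlargement of $C_1$ or $C_2$ repairs this. Case (ii) shows that the printed constant can fail even when $\pi$ is known. Case (iii) is artificial, but it shows that the original conditions allow testing data to reach the candidates through the $\hat W_i$.

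## 4. Conclusion

Under (A.1)–(A.3), the oracle inequality (2.3) follows by viewing the algorithm as exponential weighting of bounded losses with an exchangeable perturbation. The argument needs no density bounds, no exponential moments of the error and no screening theory. The printed inequality (2.4) holds under the conditions of Corollary 1(ii), but not in its original generality. We do not claim that the constants $\kappa_0$ and $c_*$ are optimal.

## Appendix. Theoretical proofs

We use Hoeffding's lemma (Hoeffding (1963)): if $|X|\le L$, then

$$\log E\exp(\theta X)\le\theta EX+\theta^2L^2/2\qquad\text{for every real }\theta.$$

For $p,v\in\mathbb R^{\mathcal J}$, write $\langle p,v\rangle=\sum_jp(j)v(j)$ and $\operatorname{osc}v=\max_jv(j)-\min_jv(j)$. The oscillation is subadditive. Exponentials of vectors are taken coordinatewise.

### A.1 Proofs in Section 2

**Lemma 1.** *Let $(\ell_t,\hat\ell_t)$, $t=1,\dots,T$, be exchangeable pairs of random vectors in $\mathbb R^{\mathcal J}$. Suppose the $\ell_t$ are independent, with mean $\mu$ and $|\ell_t(j)|\le L$. Put $D_t=\hat\ell_t-\ell_t$ and $\Delta=E\operatorname{osc}D_1$. Form $\hat p_t$ from the $\hat\ell_s$ as in* (2.2). *Then, for every $j$,*

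$$\frac1T\sum_tE\langle\hat p_t,\mu\rangle\le\mu(j)+\frac{\log(1/\omega_j)}{\lambda T}+\big(\sqrt\Delta+L\sqrt{2\lambda}\big)^2.$$

*Proof.* We may assume $\Delta<\infty$.

*Step 1.* The normalizing constants of the $\hat p_t$ telescope. Applying Hoeffding's lemma to $\ell_t$ under the distribution $\hat p_t$ gives

$$\begin{aligned}\omega_j\exp\Big\{-\lambda\sum_t\hat\ell_t(j)\Big\}&\le\Big\langle\omega,\exp\Big(-\lambda\sum_t\hat\ell_t\Big)\Big\rangle=\prod_t\big\langle\hat p_t,\exp(-\lambda\hat\ell_t)\big\rangle\\&\le\prod_t\exp\big\{-\lambda\min D_t-\lambda\langle\hat p_t,\ell_t\rangle+\lambda^2L^2/2\big\}.\end{aligned}$$

Take logarithms, use $D_t(j)-\min D_t\le\operatorname{osc}D_t$, and take expectations:

$$\frac1T\sum_tE\langle\hat p_t,\ell_t\rangle\le\mu(j)+\frac{\log(1/\omega_j)}{\lambda T}+\Delta+\frac{\lambda L^2}2. \tag{S.1}$$

If $\hat p_t$ is independent of $\ell_t$, this already proves the lemma.

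*Step 2.* In general, put $m=T-t+1$ and $v_t=m^{-1}\sum_{s\ge t}(\mu-\ell_s)$. Since $\hat p_t$ is a function of the first $t-1$ pairs, exchangeability gives

$$E\langle\hat p_t,\mu-\ell_t\rangle=E\langle\hat p_t,v_t\rangle.$$

Let $p_t$ be the weights formed from the unperturbed $\ell_1,\dots,\ell_{t-1}$. Then $p_t$ is independent of $v_t$, and $\hat p_t\le p_t\exp(\lambda\sum_{s<t}\operatorname{osc}D_s)$ coordinatewise. For $\theta>0$, Jensen's inequality twice and then Hoeffding's lemma give

$$\begin{aligned}\theta E\langle\hat p_t,v_t\rangle&\le E\log\langle\hat p_t,\exp(\theta v_t)\rangle\\&\le\lambda T\Delta+\log E\langle p_t,\exp(\theta v_t)\rangle\le\lambda T\Delta+\frac{\theta^2L^2}{2m}.\end{aligned}$$

Optimizing over $\theta$ yields $E\langle\hat p_t,v_t\rangle\le L\sqrt{2\lambda\Delta T/m}$. Since $\sum_{m=1}^Tm^{-1/2}\le2\sqrt T$,

$$\frac1T\sum_tE\langle\hat p_t,\mu-\ell_t\rangle\le2L\sqrt{2\lambda\Delta}.$$

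Adding this to (S.1) proves the lemma. ∎

*Proof of Theorem 1.* We may assume that $\delta_n$ and $\gamma_n$ are finite. The functional $R$ is convex and the splits have the same distribution. It therefore suffices to treat one split, and we drop $b$. Define

$$\ell_t(j)=W_t\{\rho_\tau(y_t-G_j(\boldsymbol x_t))-\rho_\tau(e_t)\}.$$

Since $\rho_\tau$ is 1-Lipschitz, $|\ell_t(j)|\le L:=C_1/A_\pi$. Given $\mathcal D$, the $\ell_t$ are independent. Their mean is $\mu(j)=R(G_j)-R(Q)$, because $E(W_t|\boldsymbol x_t,y_t)=1$.

Given the sample and the training indices, the testing order is uniform. Hence the pairs $(\ell_t,\hat\ell_t)$ are exchangeable given $\mathcal D$, and Lemma 1 applies conditionally.

To bound the perturbation, suppress the argument $\boldsymbol x_t$ and write

$$\begin{aligned}D_t(j)={}&a_nW_t(y_t-G_j)^2+(\hat W_t-W_t)\rho_{\tau,a}(y_t-\hat Q_j)\\&+W_t\{\rho_{\tau,a}(y_t-\hat Q_j)-\rho_{\tau,a}(y_t-G_j)\}+W_t\rho_\tau(e_t).\end{aligned}$$

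The last term does not depend on $j$. On $|d|\le C_1$, the function $(e_t-d)^2$ oscillates by at most $C_1^2+4C_1|e_t|$. On the same interval, $\rho_{\tau,a}(e_t-d)$ is Lipschitz with constant $\Lambda_t=1+2a_n(C_1+|e_t|)$. Therefore

$$\operatorname{osc}D_t\le a_nW_t(C_1^2+4C_1|e_t|)+2\Lambda_t\big\{C_1|\hat W_t-W_t|+h(\boldsymbol x_t)/A_\pi\big\}.$$

The original index of a testing point is uniform and independent of the sample, so $\|\hat W_t-W_t\|_{L_2}=\delta_n$. By (A.3) and the Cauchy–Schwarz inequality,

$$E\operatorname{osc}D_t\le a_n\kappa_0+\varepsilon_n.$$

The bound in Lemma 1 is increasing and concave in $\Delta$. Averaging it over $\mathcal D$ and adding $R(Q)$ to both sides gives

$$E\,\frac1T\sum_t\sum_{j'}\hat p_t(j')R(G_{j'})\le ER(G_j)+\frac{\log(1/\omega_j)}{\lambda T}+\big(\sqrt{a_n\kappa_0+\varepsilon_n}+L\sqrt{2\lambda}\big)^2.$$

Now $E\max_j|R(\hat Q_j)-R(G_j)|\le Eh(\boldsymbol x)\le\gamma_n$. Replacing the reference functions by the candidates on both sides thus costs at most $2\gamma_n$. By convexity, the resulting left side is at least $ER(\hat Q^{\rm mix})$. Minimizing over $j$ proves (2.3). ∎

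*Proof of Corollary 1.* The assumption $C_2>2C_1$ means that $\kappa>\kappa_0$. In (i),

$$L\sqrt{2\lambda}\le\sqrt{a_n}(\sqrt\kappa-\sqrt{\kappa_0})\le\big(\sqrt{\kappa/\kappa_0}-1\big)\sqrt{a_n\kappa_0+\varepsilon_n}.$$

So the square in (2.3) is at most $a_n\kappa+(\kappa/\kappa_0)\varepsilon_n$, and $\varepsilon_n=O(\delta_n+\gamma_n)$.

In (ii), let $c=\limsup\lambda/a_n$. The sum of the last two terms of (2.3), divided by $a_n$, has upper limit $(\sqrt{\kappa_0}+L\sqrt{2c})^2<\kappa$. ∎

### A.2 Proof in Section 3

*Proof of Proposition 1.* Let $\tau=1/10$ and $y=1+e$. Take $u$, $z$, $r$ and $e$ independent, with

$$u\sim U[0,1],\quad z\sim U[-1,1],\quad \Pr(r=1)=\tfrac12,\quad e\sim0.2\,U[-5,5]+0.8\,U[5,6],$$

the last being a mixture. Then $Q\equiv1$, $Ee=4.4$, $E|e|=4.9$ and $|e|\le6$. The density of $e$ is $1/50$ on $(-5,5)$, so

$$E\rho_\tau(e-d)-E\rho_\tau(e)=d^2/100,\qquad |d|\le5. \tag{S.2}$$

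Put $\eta=n^{-1/5}$. The candidates will be $\hat Q_k=1+d_k(u)$, $k=1,2$, with no linear predictors and with $|d_k|\le4$. In each case, $d_k$ is uniformly within $O(\eta)$ of a fixed function $\bar d_k$, and $\hat\pi$ is uniformly within $O(\eta)$ of $1/2$.

These facts give conditions (C.1), (C.2), (C.7) and (C.8) of XDZW, with all rate exponents equal to $1/5$. The law of $e$ gives (C.9) with $C_2=5$, and the density condition (C.10). The moment and dimension conditions (C.3) and (C.5) are immediate. The separation condition (C.4) is vacuous, since no linear predictor is active. For (C.6), the marginal coefficient of $z$ is zero, $e-\bar d_k(u)$ has density $1/50$ near zero, $z$ is uniform, and $Eq_\tau(u)=1$.

Write $U_t=\hat\ell_t(1)-\hat\ell_t(2)$. In each case we find independent, identically distributed $V_t\le U_t$ with $|V_t|\le M$ and $EV_t\ge ca_n$ for large $n$, where $M,c>0$ are fixed. Hoeffding's lemma then gives

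$$E\hat p_t(1)\le E\exp\Big(-\lambda\sum_{s<t}V_s\Big)\le\exp\{-(t-1)(c\lambda a_n-\lambda^2M^2/2)\}.$$

Since $\lambda=o(a_n)$, summing the geometric series shows that the expected final weight of candidate 1 is $O\{(\lambda a_nT)^{-1}\}=O(n^{-5/12})=o(a_n)$. By Lipschitz continuity of $\rho_\tau$,

$$\mathcal E_n=ER(\hat Q_2)-ER(\hat Q_1)+o(a_n). \tag{S.3}$$

(i) Take

$$d_1=I(u\le\tfrac12),\qquad d_2=\sqrt{1+\eta/2}\;I(u>\tfrac12),\qquad 1/\hat\pi=2\{1+\eta I(u\le\tfrac12)\}.$$

Then $\gamma_n=0$ and $\delta_n=O(\eta)$. With $V_t=U_t$, (S.2) gives

$$EV_t=\frac{(1+\eta)-(1+\eta/2)}{200}+O(a_n)=\frac\eta{400}+O(a_n),$$

which exceeds $a_n$ for large $n$. Also $R(\hat Q_2)-R(\hat Q_1)=\eta/400$, so (S.3) gives the claim.

(ii) Take $\hat\pi=\pi$, $d_1=-\sqrt{16-6800a_n}$ and $d_2=4$. Then $\delta_n=\gamma_n=0$ and $R(\hat Q_2)-R(\hat Q_1)=68a_n$. With $V_t=U_t$,

$$EV_t=-68a_n+a_n\{d_1^2-d_2^2+2(d_2-d_1)Ee\}=\{2.4+o(1)\}a_n.$$

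Again (S.3) gives the claim.

(iii) Let $\zeta\in[0,1]$ be a one-to-one Borel encoding of the observed data, and take $\hat\pi\equiv1/2+\zeta/n$. Then $\delta_n=O(n^{-1})$, and the weight $\hat W_i$ of any training respondent reveals all the observed data.

Take $d_1\equiv1$. Let the second procedure return $d_2(u_i)=1+\eta I(y_i>3)$ at every respondent's $u_i$, and $d_2=1+\eta$ elsewhere. If the training set has no respondent, let $d_2\equiv1+\eta$. That event has probability $2^{-N}$ and does not affect (S.3). Outside it,

$$U_t\ge V_t:=\tau\eta\,r_tI(e_t>2),$$

and $EV_t$ is a fixed positive multiple of $\eta$. Choosing $G_1=G_2\equiv2$ gives $\gamma_n\le\eta$. A new $u$ almost surely differs from every $u_i$, so

$$R(\hat Q_2)-R(\hat Q_1)=\{(1+\eta)^2-1\}/100\ge\eta/50.$$

Equation (S.3) completes the proof. ∎
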